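\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\av}{\alpha_{\mathrm{val}}}
\newcommand{\DA}{\mathrm{DA}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Two-sided error bounds for surrogate posteriors\\ from a short delayed acceptance run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Surrogate models make Bayesian inference affordable when the forward model is expensive, but they replace the posterior by an approximation of unknown accuracy. Jimenez-Beltran, Teckentrup, Vergari and Zygalakis proposed to judge this accuracy by the rejection rate of a short delayed acceptance run. They proved that an idealized version of this rate is small when the surrogate is accurate. We analyze the actual output of the algorithm and prove both this implication and its converse. For every run length, the expected rejection rate is bounded above and below by multiples of the total variation distance between the two posteriors. The constants depend only on the first-stage acceptance probability and on two spectral gaps. The converse also holds with high probability for a single run, and it needs no burn-in of the delayed acceptance chain. We show that both bounds are attained up to universal factors and that neither gap can be omitted. Conductance, which controls infinite runs, cannot replace the gaps.
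\end{abstract}

\section{Introduction}

In Bayesian inverse problems for differential equations, every evaluation of the likelihood requires a numerical solve \cite{stuart}. It is therefore common to replace the forward model by a cheap surrogate, such as a Gaussian process or a neural network, and to sample the resulting posterior $\pi^S$ instead of the reference posterior $\pi^F$. Stability theory bounds the distance between $\pi^S$ and $\pi^F$ in terms of the error in the forward model or the likelihood \cite{st,lst,sprungk,cl}. For a trained network this error is unknown, so one needs a diagnostic that can be computed from few evaluations of the fine model.

Jimenez-Beltran et al.\ \cite{source} proposed such a diagnostic, based on delayed acceptance (DA) Markov chain Monte Carlo \cite{liu,cf}. One starts the DA chain from a sample of $\pi^S$, stops it after $N_F$ fine evaluations, and reports the fraction $\av$ of these that led to acceptance. Their main result \cite[Theorem 1]{source}, which builds on \cite{dkst,st}, bounds an expected rejection probability by an $L^2$ norm of the surrogate error.

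That theorem leaves three questions open. First, it assumes for simplicity that the current state has law $\pi^F$ and the candidate has law $\pi^S$. For local proposals this is in general false, even at stationarity, so the theorem does not bound $\E[1-\av]$. Second, its constants grow exponentially with the inverse noise variance. Third, it says that a good surrogate passes the test. A user of the diagnostic needs the converse, namely that a surrogate which passes the test is good.

Converse results are known at stationarity. The stationary Metropolis--Hastings (MH) rejection rate is a total variation distance between two laws on pairs of states \cite{nesv}. For independence proposals, Blechschmidt et al.\ \cite[Section 3.4]{beps} use it to obtain a two-sided bound on the error of a learned posterior, and they stress that their computed values are Monte Carlo estimates rather than guaranteed bounds. Work on DA itself has concentrated on sampling efficiency \cite{bglr,stg,sl,ks}. One could pass from a stationary rate to a finite run with a concentration inequality \cite{lezaud,paulin}. However, spectral bounds of that kind require the initial law $\pi^S$ to be a warm start for $\pi^F$, which presupposes some of the closeness that is being tested.

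In this work we obtain two-sided bounds for the finite run, with an arbitrary proposal. We are not aware of an earlier converse in this setting. Writing $\eps$ for the total variation distance between $\pi^S$ and $\pi^F$, our contributions are the following.

\begin{enumerate}
\item We prove that, for every $N_F\ge1$,
\begin{equation}\label{eq:main}
\frac{\min(\gamma_S,\gamma_\DA)}{24}\,\eps\;\le\;\E[1-\av]\;\le\;\frac{3}{a_*}\,\eps .
\end{equation}
Here $\gamma_S$ and $\gamma_\DA$ are the spectral gaps of the surrogate MH chain and of the DA chain, and $a_*$ is the smallest probability of passing the first stage. No boundedness of the forward models is assumed. Our upper bound also implies \cite[Theorem 1]{source}, with an $L^1$ norm in place of the $L^2$ norm.

\item We show that a single run gives a confidence bound: with probability at least $1-\eta$,
\[
\eps\le 12\Big(\frac1{\gamma_S}+\frac1{\gamma_\DA}\Big)\Big(1-\av+\frac{\log(1/\eta)}{N_F}\Big).
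\]
In a variant, the only information needed about $\pi^F$ is the spectral gap of its ordinary MH chain.

\item We establish sharpness. Both sides of \eqref{eq:main} are attained up to universal factors, and neither gap can be dropped. The exponential rate in $N_F$ is optimal for every surrogate and proposal, up to a factor of order $1/a_*$. The optimal power of the conductance for finite runs is two, although the power one suffices for infinite runs.
\end{enumerate}

Section \ref{sec:2} describes the setting and states the results that we quote. Section \ref{sec:3} proves the two bounds, and Section \ref{sec:4} applies them to Bayesian inverse problems. Section \ref{sec:5} treats sharpness, and Section \ref{sec:6} discusses consequences and limitations.

\section{Preliminaries}\label{sec:2}

In this section we recall the surrogate posteriors, the diagnostic and the theorem of \cite{source}. We then introduce the quantities that enter our bounds.

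\subsection{Surrogate Posteriors}

Let $\pi_0$ be a prior density, positive on $\T\subseteq\mathbb R^d$. Let $y$ be an observation of the fine model $\G^F(\theta)$ with additive $\mathcal N(0,\Gamma)$ noise, and let $\G^S$ be a random surrogate with mean $m^\G$. With $\|z\|_\Gamma^2=z^T\Gamma^{-1}z$, the likelihoods are
\[
l_F=e^{-\frac12\|y-\G^F\|_\Gamma^2},\qquad
l_S=e^{-\frac12\|y-m^\G\|_\Gamma^2}\ \ \text{(mean)},\qquad
l_S=\E\, e^{-\frac12\|y-\G^S\|_\Gamma^2}\ \ \text{(marginal)}.
\]
The posteriors are $\pi^F=l_F\pi_0/Z_F$ and $\pi^S=l_S\pi_0/Z_S$.

This structure is used only in Section \ref{sec:41}. Elsewhere $\pi^S$ and $\pi^F$ are arbitrary positive probability densities on $\T$, which may also be a finite set with counting measure. We identify densities with measures and write $\E_S,\Var_S$ and $\E_F,\Var_F$ for the corresponding means and variances. With $w=\pi^F/\pi^S$, the total variation distance is
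\[
\eps=\E_S(1-w)_+=\E_S(w-1)_+=\E_F(1-1/w)_+ .
\]
In integrals over pairs $(\theta,\theta')$ we abbreviate $f=f(\theta)$ and $f'=f(\theta')$.

\subsection{The Delayed Acceptance Diagnostic}

Let $q(\cdot|\theta)$ be a proposal density. Algorithm 3 of \cite{source} repeats the following steps from the current state $\theta$.
\begin{enumerate}
\item Draw $\theta'\sim q(\cdot|\theta)$. It passes the first stage with probability
\[
\tilde\alpha(\theta'|\theta)=\min\Big(1,\frac{\pi^S(\theta')q(\theta|\theta')}{\pi^S(\theta)q(\theta'|\theta)}\Big),
\]
which is zero if $\theta'\notin\T$. If it does not pass, the state remains $\theta$.
\item If it passes, evaluate the fine model and move to $\theta'$ with probability $\alpha(\theta'|\theta)=\min(1,w'/w)$. Otherwise remain at $\theta$ and record a \emph{rejection}.
\end{enumerate}
The run stops once step 2 has been executed $N_F$ times, and $1-\av$ is the number of rejections divided by $N_F$.

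In \cite{source} the initial state is the last state of a long MH run on $\pi^S$. Accordingly, \emph{we assume throughout that the initial state has law $\pi^S$}. If its law is at total variation distance $\eta_0$ from $\pi^S$, then $\E[1-\av]$ and all probabilities below change by at most $\eta_0$. Reducing $\eta_0$ costs no fine evaluations.

Suppose that
\begin{equation}\label{eq:bounded}
\sup_\theta\E\|\G^S(\theta)\|_2^2\le C_S^2,\qquad \sup_\theta\|\G^F(\theta)\|_2\le C_F,
\end{equation}
and let $\zeta$ be a law of $(\theta,\theta')$ with marginals $\pi^F$ and $\pi^S$. Theorem 1 of \cite{source} states that, for the mean and marginal approximations respectively and $0<\delta\le1$,
\begin{equation}\label{eq:source}
\E_\zeta[1-\alpha]\le C_1\|\G^F-m^\G\|_{L^2(\pi^F)},\qquad
\E_\zeta[1-\alpha]\le C_2\Big\|\big(\E\|\G^F-\G^S\|_2^{1+\delta}\big)^{\frac1{1+\delta}}\Big\|_{L^2(\pi^F)} .
\end{equation}

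\subsection{Spectral Gaps}

Let $k(\theta,d\theta')=q(\theta'|\theta)\tilde\alpha(\theta'|\theta)\,d\theta'$, so that $a(\theta)=k(\theta,\T)$ is the probability of passing the first stage. We assume $a>0$, which ensures that the run terminates, and we write $a_*$ for the essential infimum of $a$. Define three symmetric measures on $\T\times\T$ by
\[
\nu_S=\pi^S(d\theta)\,k(\theta,d\theta'),\qquad
\nu_\DA=\min(w,w')\,\nu_S,\qquad
\nu_F=\min\big(\pi^F(\theta)q(\theta'|\theta),\,\pi^F(\theta')q(\theta|\theta')\big)\,d\theta\,d\theta' .
\]
They describe the accepted moves of the stationary surrogate MH chain, DA chain and fine MH chain. For $i\in\{S,\DA,F\}$ let $\D_i(f)=\frac12\iint(f-f')^2\,d\nu_i$. The spectral gaps are the largest constants such that, for all square integrable $f$,
\[
\D_S(f)\ge\gamma_S\Var_S f,\qquad \D_\DA(f)\ge\gamma_\DA\Var_F f,\qquad \D_F(f)\ge\gamma_F\Var_F f .
\]

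We will use two published results. The first is Berger's power inequality; see \cite{pearcy} for a proof.

\begin{proposition}\label{prop:berger}
Let $T$ be a bounded operator on a complex Hilbert space with $|\langle f,Tf\rangle|\le\lambda\|f\|^2$ for all $f$. Then $|\langle f,T^nf\rangle|\le\lambda^n\|f\|^2$ for all $f$ and all $n\ge1$.
\end{proposition}

The second is a special case of \cite[Theorem 1]{alpw}.

\begin{proposition}\label{prop:alpw}
Let $V\in C^2(\mathbb R^d)$ satisfy $\mu I\preceq\nabla^2V\preceq LI$ with $\mu>0$. The random-walk MH chain for the density proportional to $e^{-V}$, with increments $\mathcal N(0,(Ld)^{-1}I)$, has spectral gap at least $c_0\mu/(Ld)$, where $c_0>0$ is universal.
\end{proposition}

\section{Evaluation of Posterior Approximations from a Finite Run}\label{sec:3}

This section contains the main results. We first show that an accurate posterior produces few rejections, and then that few rejections imply an accurate posterior.

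\subsection{Upper Bound on the Rejection Rate}

Observed at its fine evaluations, the DA chain preserves the measure $a\pi^F$ rather than $\pi^F$. Comparing the initial law with this measure gives a bound that holds at every step.

\begin{theorem}\label{thm:upper}
For every $N_F\ge1$ and $s>0$,
\[
\E[1-\av]\le\Big(1+\frac2s\Big)\eps+\pi^S(a<s).
\]
In particular $\E[1-\av]\le3\eps/a_*$ if $a_*>0$. Moreover, $\E_\zeta[1-\alpha]\le2\eps$ for every $\zeta$ with marginals $\pi^F$ and $\pi^S$.
\end{theorem}

\begin{proof}
The states after successive fine evaluations form a Markov chain with kernel
\[
\hat P(\theta,d\theta')=\frac{\alpha(\theta'|\theta)\,k(\theta,d\theta')}{a(\theta)}+\chi(\theta)\,\delta_\theta(d\theta'),\qquad
\chi(\theta)=\frac1{a(\theta)}\int\big(1-\alpha(\theta'|\theta)\big)\,k(\theta,d\theta').
\]
Evaluation number $n+1$ is a rejection with probability $\int\hat P^n\chi\,d\pi^S$, and $0\le\hat P^n\chi\le1$. Since $\pi^F(d\theta)\,\alpha(\theta'|\theta)\,k(\theta,d\theta')=\nu_\DA$ is symmetric, $a\pi^F$ is invariant for $\hat P$. Both marginals of $\nu_S$ equal $a\pi^S\le\pi^S$, so
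\[
\int(\hat P^n\chi)\,a\,d\pi^F=\int\chi\,a\,d\pi^F=\iint(w-w')_+\,d\nu_S\le\iint\big[(w-1)_++(1-w')_+\big]\,d\nu_S\le2\eps .
\]
Now integrate $\hat P^n\chi$ against the pointwise inequality
\[
\pi^S\le\pi^S\one_{\{a<s\}}+(\pi^S-\pi^F)_++s^{-1}a\pi^F
\]
and average over $0\le n<N_F$. This proves the first claim, and $s=a_*\le1$ gives the second. The last claim follows by integrating $1-\min(1,w'/w)\le(1-w')_++(1-1/w)_+$ against $\zeta$.
\end{proof}

\subsection{Upper Bound on the Posterior Error}

The converse is more delicate. The chain is not stationary, and it drifts towards large values of $w$, where it may stop producing rejections. The statement uses two further quantities:
\[
\rho=\inf_{c>0}\E_S\Big[1-\min\Big(\frac wc,\frac cw\Big)\Big],\qquad
\tau(b)=\iint_{\T\times\T}\one_{\{\tilde\alpha(\theta'|\theta)<b\}}\,\pi^S(\theta)\,q(\theta'|\theta)\,d\theta\,d\theta' .
\]
The first measures how far the two densities are from being proportional on the region that carries the mass of $\pi^S$. The second is the probability that a candidate in $\T$ has first-stage acceptance probability below $b$. Like $\gamma_S$, it does not involve the fine model.

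\begin{theorem}\label{thm:lower}
Let $N_F\ge1$ and $r=\E[1-\av]$. Each of the following holds whenever the gaps that appear in it are positive.
\begin{enumerate}
\item[(i)] $\rho\le 4r/\gamma_S$. If $w\le W$, then also $\eps\le4Wr/\gamma_S$.
\item[(ii)] $\displaystyle\eps\le12\Big(\frac1{\gamma_S}+\frac1{\gamma_\DA}\Big)r$.
\item[(iii)] $\displaystyle\eps\le12\Big(\frac1{\gamma_S}+\frac1{b\gamma_F}\Big)r+\frac{2\tau(b)}{\gamma_F}$ for all $b\in(0,1]$.
\end{enumerate}
For any $\eta\in(0,1)$, with probability at least $1-\eta$, all of these bounds also hold with
\[
r=1-\av+\frac{\log(1/\eta)}{N_F}.
\]
\end{theorem}

Theorem \ref{thm:upper} and part (ii) give \eqref{eq:main}. The proof bounds an exponential moment by means of a tilted transition operator, as in \cite{lezaud,wu}. The use of Proposition \ref{prop:berger} for such operators appears in \cite{fjs}. As noted in \cite{hl}, it requires a bound over complex functions, which we obtain from positivity. The point specific to our argument is that we work in $L^2(\pi^S)$, although $\pi^S$ is not invariant for the chain. A fixed penalty for each rejection turns out to compensate for the lack of invariance.

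\begin{proof}
Norms and inner products are those of $L^2(\pi^S)$. Put $K=\min(w/w',w'/w)$ and
\[
\Q(f)=\frac12\iint\big[f^2+f'^2-2Kff'\big]\,d\nu_S=\frac12\iint\big[K(f-f')^2+(1-K)(f^2+f'^2)\big]\,d\nu_S .
\]
Let $\Lambda=\inf\{\Q(f):f\ge0,\ \|f\|=1\}$. We first show that $\Lambda\le4r$, and then bound $\Lambda$ from below.

\emph{Step 1: an exponential moment.} Let the algorithm run indefinitely, and let $R_n$ be the number of rejections caused by the first $n$ draws from $q$. These draws lead to at most $n$ fine evaluations, so $R_{N_F}\le N_F(1-\av)$. By the Markov property, $\E e^{-R_n}=\langle1,T^n1\rangle$, where
\[
Tf(\theta)=\int\big[\alpha f'+e^{-1}(1-\alpha)f\big]\,k(\theta,d\theta')+(1-a(\theta))f(\theta),\qquad \alpha=\alpha(\theta'|\theta).
\]
The kernel of $T$ is nonnegative and is dominated by the sum of the identity and the surrogate MH kernel. Hence $T$ is bounded on $L^2(\pi^S)$. For real $f$,
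\[
\|f\|^2-\langle f,Tf\rangle=\iint\big[f^2-\alpha ff'-e^{-1}(1-\alpha)f^2\big]\,d\nu_S .
\]
We symmetrize the integrand. Label the two points so that $w\ge w'$. Then $\alpha(\theta'|\theta)=K$ and $\alpha(\theta|\theta')=1$, and the integrands at $(\theta,\theta')$ and $(\theta',\theta)$ add up to
\[
K(f-f')^2+(1-K)\big[(1-e^{-1})f^2-ff'+f'^2\big].
\]
Since $1-e^{-1}\ge\frac7{12}$, the last bracket is at least
\[
\tfrac7{12}f^2-ff'+f'^2=\tfrac14(f^2+f'^2)+\tfrac13\big(f-\tfrac32f'\big)^2\ge\tfrac14(f^2+f'^2).
\]
Therefore $\|f\|^2-\langle f,Tf\rangle\ge\Q(f)/4$. For complex $f$, positivity of the kernel now gives
\[
|\langle f,Tf\rangle|\le\langle|f|,T|f|\rangle\le(1-\Lambda/4)\|f\|^2 .
\]
By Proposition \ref{prop:berger},
\begin{equation}\label{eq:mgf}
\E\,e^{-N_F(1-\av)}\le\langle1,T^{N_F}1\rangle\le e^{-N_F\Lambda/4}.
\end{equation}
Jensen's inequality yields $\Lambda\le4\,\E[1-\av]$. Markov's inequality yields $\Lambda\le4(1-\av+\log(1/\eta)/N_F)$ with probability at least $1-\eta$. It remains to prove (i)--(iii) with $r$ replaced by $\Lambda/4$.

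\emph{Step 2: decomposition over the level sets of $w$, and part (i).} For $f\ge0$ and $t>0$ put $f_t=fw\one_{\{w\le t\}}$. For any two points,
\[
\int_0^\infty f_tf_t'\,\frac{2\,dt}{t^3}=\frac{ww'}{\max(w,w')^2}\,ff'=Kff' .
\]
Expanding $(f_t-f_t')^2$ and using Tonelli's theorem, we obtain
\begin{equation}\label{eq:levels}
\Q(f)=\int_0^\infty\D_S(f_t)\,\frac{2\,dt}{t^3}.
\end{equation}
Apply $\D_S(f_t)\ge\gamma_S\Var_Sf_t$, and then $ff'\le\frac12(f^2+f'^2)$ and the symmetry of $K$:
\[
\Q(f)\ge\gamma_S\Big(\|f\|^2-\iint Kff'\,d\pi^Sd\pi^S\Big)\ge\gamma_S\iint(1-K)f^2\,d\pi^Sd\pi^S\ge\gamma_S\rho\|f\|^2 .
\]
The last step uses the definition of $\rho$ with $c=w(\theta)$. Thus $\rho\le\Lambda/\gamma_S$.

Suppose that $w\le W$, which forces $W\ge1$. For $c\ge1$, the expectation defining $\rho$ is at least $\E_S(1-w)_+=\eps$. For $c\le1$, it is at least $\E_S(1-1/w)_+\ge\eps/W$. Hence $\eps\le W\rho$, and (i) is proved.

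\emph{Step 3: reduction to a variance under $\pi^F$.} Fix $f\ge0$ with $\|f\|=1$. Let $\bar f=\E_Sf\le1$, $h=\min(f,\bar f)$ and $h_t=hw\one_{\{w\le t\}}$. The two expressions for $\Q$ show, respectively, that
\[
\D_S(f)\le\Q(f)\qquad\text{and}\qquad\Q(h)\le\Q(f).
\]
Define
\[
U(\theta)=\int(w'-w)_+\,\pi^S(d\theta')=\int\Big(1-\frac w{w'}\Big)_+\pi^F(d\theta'),\qquad
\mathcal V=\int_0^\infty\Var_F(h_t)\,\frac{2\,dt}{t^4}.
\]
Then $0\le U\le1$. Since $\E_Sw=1$, Jensen's inequality in $\theta$ gives $\E_SU\ge\E_S(w-1)_+=\eps$.

The function $h_t$ vanishes on $\{w>t\}$, so the Cauchy--Schwarz inequality gives $\Var_Fh_t\ge\pi^F(w>t)\,\E_Fh_t^2$. Consequently
\begin{align*}
\mathcal V&\ge\iint h^2w^3\Big(\int_0^\infty\one_{\{w\le t<w'\}}\frac{2\,dt}{t^4}\Big)\pi^F(d\theta')\,\pi^S(d\theta)\\
&=\frac23\iint h^2\Big(1-\frac{w^3}{w'^3}\Big)_+\pi^F(d\theta')\,\pi^S(d\theta)\;\ge\;\frac23\,\E_S[Uh^2].
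\end{align*}
We also have $1=\bar f^2+\Var_Sf$, and $\bar f^2\le2h^2+2(f-\bar f)^2$ pointwise. It follows that
\begin{equation}\label{eq:reduce}
\eps\le\E_SU\le2\,\E_S[Uh^2]+3\Var_Sf\le3\mathcal V+\frac{3\Q(f)}{\gamma_S}.
\end{equation}

\emph{Step 4: parts (ii) and (iii).} If $h_t\ne h_t'$, then $\min(w,w')\le t$. Hence $\D_\DA(h_t)\le t\,\D_S(h_t)$, and \eqref{eq:levels} gives $\gamma_\DA\mathcal V\le\Q(h)\le\Q(f)$. Inserting this in \eqref{eq:reduce} and taking the infimum over $f$ proves (ii).

For (iii), symmetry of $\nu_F$ gives
\[
\D_F(h_t)=\iint(h_t-h_t')_+^2\,d\nu_F\le\iint_{\T\times\T}(h_t-h_t')_+^2\,w\,\pi^S(\theta)q(\theta'|\theta)\,d\theta\,d\theta' .
\]
The integrand vanishes unless $w\le t$. Pairs with $\tilde\alpha\ge b$ therefore contribute at most $(t/b)\D_S(h_t)$. For the other pairs we use $(h_t-h_t')_+^2w\le w^3\one_{\{w\le t\}}$, whose integral against $2t^{-4}dt$ is $2/3$. Thus
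\[
\gamma_F\mathcal V\le\frac{\Q(f)}b+\frac23\tau(b).
\]
Inserting this in \eqref{eq:reduce} and taking the infimum over $f$ proves (iii).
\end{proof}

\section{Application to Bayesian Inverse Problems}\label{sec:4}

We now specialize the two theorems. We first return to the setting of \cite{source}, and then treat a case in which the parameter space and the ratio $w$ may both be unbounded.

\subsection{Mean and Marginal Approximations}\label{sec:41}

Let $\Delta=\|\G^F-m^\G\|_\Gamma$ for the mean approximation, and $\Delta=\E\|\G^F-\G^S\|_\Gamma$ for the marginal approximation. The upper bounds on $\eps$ below are stability estimates of a standard kind; compare \cite{st,lst,sprungk}. Theorem \ref{thm:upper} transfers each of them to the rejection rate.

\begin{proposition}\label{prop:bip}
\begin{enumerate}
\item[(i)] Assume \eqref{eq:bounded}, and let $B=\lambda_{\max}(\Gamma^{-1})\big(\|y\|_2^2+\max(C_S,C_F)^2\big)$. Then $\eps\le e^B\,\E_F\Delta$. If in addition $q(\theta'|\theta)\ge q_0\pi_0(\theta')$ on $\T\times\T$ for some $q_0>0$, then for all $N_F\ge1$,
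\[
\tfrac14q_0e^{-2B}\,\eps\le\E[1-\av]\le3q_0^{-1}e^B\,\eps .
\]
\item[(ii)] Without \eqref{eq:bounded}, the mean approximation satisfies
\[
\eps\le\max\Big(\E_F\big[(1+\|y-\G^F\|_\Gamma)\Delta\big],\ \E_S\big[(1+\|y-m^\G\|_\Gamma)\Delta\big]\Big).
\]
\item[(iii)] Without \eqref{eq:bounded}, suppose that $y$ is generated by the fine model with $\theta\sim\pi_0$, and that the surrogate does not depend on $y$. Then both approximations satisfy $\E_y\,\eps\le\int\Delta\,d\pi_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The triangle inequality and $|Z_F-Z_S|\le\int|l_F-l_S|\,d\pi_0$ give
\begin{equation}\label{eq:stab}
\eps\le Z_F^{-1}\int|l_F-l_S|\,d\pi_0 .
\end{equation}

(i) By \eqref{eq:bounded} and Jensen's inequality, $l_F$, $l_S$, $Z_F$ and $Z_S$ lie in $[e^{-B},1]$. The map $z\mapsto e^{-\|z\|_\Gamma^2/2}$ is $1$-Lipschitz for $\|\cdot\|_\Gamma$, so $|l_F-l_S|\le\Delta$. The first claim follows from \eqref{eq:stab} and $\pi_0/Z_F\le e^B\pi^F$. Next, the density of $\nu_S$ is at least
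\[
q_0\,\pi_0\pi_0'\min(l_S,l_S')/Z_S\ge q_0Z_S\,\pi^S(\theta)\pi^S(\theta').
\]
Hence $\gamma_S\ge q_0Z_S$ and $a_*\ge q_0Z_S\ge q_0e^{-B}$. Since $w\le Z_Se^{2B}$, Theorem \ref{thm:upper} and Theorem \ref{thm:lower}(i) give the second claim.

(ii) If $Z_S\le Z_F$, then $1/w\ge l_S/l_F$, so $\eps\le\E_F(1-l_S/l_F)_+$. Moreover,
\[
1-l_S/l_F\le\min\big(1,\ \|y-\G^F\|_\Gamma\Delta+\Delta^2/2\big)\le(1+\|y-\G^F\|_\Gamma)\Delta .
\]
If $Z_S>Z_F$, exchange the roles of the two models.

(iii) The density of $y$ is $Z_F/\sqrt{\det(2\pi\Gamma)}$. Integrate \eqref{eq:stab} against it, and use that the $L^1$ distance between the densities of $\mathcal N(z_1,\Gamma)$ and $\mathcal N(z_2,\Gamma)$ is at most $\|z_1-z_2\|_\Gamma$. In the marginal case, first move the expectation over $\G^S$ outside the absolute value.
\end{proof}

Part (i) and Theorem \ref{thm:upper} give $\E_\zeta[1-\alpha]\le2e^B\|\Delta\|_{L^1(\pi^F)}$, which implies both bounds in \eqref{eq:source} by Jensen's inequality. The condition on $q$ holds for a Gaussian random walk when $\T$ and $\pi_0$ are bounded, as in all the experiments of \cite{source}. For a sequence of surrogates with common constants $C_S$ and $q_0$, we conclude that $\E[\av]\to1$ \emph{if and only if} $\pi^S\to\pi^F$ in total variation. The two rates of convergence agree, whatever run lengths are used. Parts (ii) and (iii) give upper bounds without the factor $e^B$.

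\subsection{Log-Concave Posteriors}

On an unbounded space $\gamma_\DA$ can vanish because of a mismatch in the tails \cite{sl}. Theorem \ref{thm:lower}(iii) still applies. In the following result the constants involve neither the scale of the posteriors nor their overlap.

\begin{proposition}\label{prop:rw}
Let $\T=\mathbb R^d$, and let $-\log\pi^S$ and $-\log\pi^F$ be $C^2$ with Hessians between $\mu I$ and $LI$, where $\mu>0$. Let $q(\cdot|\theta)=\mathcal N(\theta,(Ld)^{-1}I)$. There is a universal constant $C$ such that, for every $N_F\ge1$ and every $p>0$ with $p(p+1)\le d/2$,
\[
\tfrac18\,\E[1-\av]\le\eps\le C\,\frac{Ld}{\mu}\,e^p\,r^{p/(p+1)} .
\]
Here $r=\E[1-\av]$ or, with probability at least $1-\eta$, $r=1-\av+\log(1/\eta)/N_F$.
\end{proposition}

\begin{proof}
Let $V=-\log\pi^S$ and $\xi\sim\mathcal N(0,(Ld)^{-1}I)$. We have
\begin{equation}\label{eq:smooth}
V(\theta+z)-V(\theta)\le\nabla V(\theta)\cdot z+L|z|^2/2 .
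\end{equation}
Given $|\xi|$, the event $\nabla V(\theta)\cdot\xi\le0$ has probability at least $1/2$. Hence $a_*\ge\frac12\E e^{-L|\xi|^2/2}\ge\frac12e^{-1/2}$. Theorem \ref{thm:upper} with $s=a_*$ gives the first inequality, because $1+4\sqrt e\le8$.

Applying \eqref{eq:smooth} with $-z$ and using $\int e^{-V(\theta-z)}d\theta=1$ gives $\E_Se^{\nabla V\cdot z}\le e^{L|z|^2/2}$. By Markov's inequality and \eqref{eq:smooth}, with $\theta\sim\pi^S$ independent of $\xi$,
\[
\tau(b)\le b^p\,\E e^{p(V(\theta+\xi)-V(\theta))}\le b^p\,\E e^{p(p+1)L|\xi|^2/2}=b^p\Big(1-\frac{p(p+1)}d\Big)^{-d/2}\le b^pe^{p(p+1)} .
\]
If $0<r\le1$, take $b=e^{-p}r^{1/(p+1)}$. Then $r$, $r/b$ and $\tau(b)$ are all at most $e^pr^{p/(p+1)}$, and the claim follows from Theorem \ref{thm:lower}(iii) and Proposition \ref{prop:alpw}. If $r=0$, let $b\to0$. If $r>1$, there is nothing to prove.
\end{proof}

\section{Sharpness of the Bounds}\label{sec:5}

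In this section we examine in turn the dependence on the run length, the constants in \eqref{eq:main}, and the possibility of using conductances in place of spectral gaps.

\subsection{The Run Length}

If $w\le2$, then \eqref{eq:mgf} and Step 2 of the proof of Theorem \ref{thm:lower} give $\PP(\av=1)\le\exp(-\gamma_S\eps N_F/8)$. The next result shows that this rate is optimal for every surrogate and proposal, up to a factor of order $1/a_*$. Its proof uses Maz'ya's dyadic truncation argument \cite{mazya}.

\begin{theorem}\label{thm:sharp}
Let $\pi^S$ be a Lebesgue density, and let $q$ be a proposal with $\gamma_S>0$ and $a_*>0$. Then there is a reference posterior with $\eps>0$, $w\le2$ and $\gamma_\DA\ge\gamma_S/2$ such that, for all $N_F\ge1$,
\[
\PP(\av=1)\ge\frac{a_*}4\exp\Big(-\frac{864}{a_*}\,\gamma_S\,\eps\,N_F\Big).
\]
\end{theorem}

\begin{proof}
We first find a set $A$ with $p=\pi^S(A)\in(0,\frac12]$ and a function $g:\T\to[0,1]$ such that
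\begin{equation}\label{eq:g}
g=0\text{ on }A,\qquad\pi^S(g=1)\ge\tfrac12,\qquad\D_S(g)\le\min(72\gamma_Sp,\ a_*/4).
\end{equation}
If $\gamma_S\ge a_*/48$, take $A\subseteq\{a\le\frac32a_*\}$ with $0<p\le\frac16$, and $g=\one_{A^c}$. Then $\D_S(g)\le\frac32a_*p$, which gives \eqref{eq:g}.

If $\gamma_S<a_*/48$, choose a nonconstant $f$ with median zero and $\D_S(f)\le2\gamma_S\Var_Sf$. Since $\D_S(f_+)+\D_S(f_-)\le\D_S(f)$, one of $f_+$ and $f_-$ is a nonzero function $u\ge0$ with $\pi^S(u=0)\ge\frac12$ and $\D_S(u)\le2\gamma_S\E_Su^2$. For $j\in\mathbb Z$ let $u_j=\min((u-2^j)_+,2^j)$ and $A_j=\{u\ge2^{j+1}\}$. The $u_j$ are nondecreasing functions of $u$ that sum to $u$, and $u^2/12\le\sum_j4^j\one_{A_j}\le u^2/3$. Therefore
\[
\sum_j\D_S(u_j)\le\D_S(u)\le24\gamma_S\sum_j4^j\pi^S(A_j)<\infty .
\]
Some $j$ with $\pi^S(A_j)>0$ thus satisfies $\D_S(u_j)\le24\gamma_S4^j\pi^S(A_j)$. With $A=A_j$ and $g=1-2^{-j}u_j$ we get $\D_S(g)\le24\gamma_Sp\le a_*/4$, so \eqref{eq:g} holds again.

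Now let $w=(1+\one_A)/(1+p)$. Then $\eps=p(1-p)/(1+p)\ge p/3$, and $\gamma_\DA\ge\gamma_S\min w/\max w=\gamma_S/2$. The operator
\[
J\phi(\theta)=\frac{\one_{A^c}(\theta)}{a(\theta)}\int_{A^c}\phi(\theta')\,k(\theta,d\theta')
\]
is a self-adjoint contraction on $L^2(a\pi^S)$, whose inner product we denote by $\langle\cdot,\cdot\rangle_a$. No rejection occurs as long as the initial state and all candidates that reach the second stage lie in $A^c$. Let $n\in\{N_F,N_F+1\}$ be even. Using $0\le g\le1$ and $a\le1$, and then Jensen's inequality for the spectral measure of $g$,
\[
\PP(\av=1)\ge\int J^n1\,d\pi^S\ge\langle g,J^ng\rangle_a\ge\|g\|_a^2\Big(1-\frac{\D_S(g)}{\|g\|_a^2}\Big)^n .
\]
By \eqref{eq:g}, $\|g\|_a^2\ge a_*/2$, and $x=\D_S(g)/\|g\|_a^2$ is at most $\min(\frac12,\,432\gamma_S\eps/a_*)$. The claim follows from $(1-x)^n\ge\frac12e^{-2xN_F}$.
\end{proof}

\subsection{The Constants}

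The following finite examples show that each quantity in \eqref{eq:main} is needed.

\begin{example}[Both sides are attained]
Let $\T=\{0,1\}$. First take $\pi^S=(\frac12,\frac12)$ and $\pi^F=(\frac12-\eps,\frac12+\eps)$. Let $q$ propose the other state with probability $\gamma/2$ and the current state otherwise. Then $\gamma_S=\gamma$ and $\gamma_\DA\ge\gamma/2$, while each evaluation is a rejection with probability at most $2\gamma\eps$. Hence $\E[1-\av]\le4\min(\gamma_S,\gamma_\DA)\,\eps$.

Next take $\pi^S=(1-p,p)$ with $p\le\frac12$, let $w(1)=w(0)/2$, and always propose the other state. Then $a_*=p/(1-p)$ and $\eps\le p/2$. Before each evaluation the state is $0$ with probability at least $\frac12$, and from $0$ a rejection has probability $\frac12$. Hence $\E[1-\av]\ge\frac14\ge\eps/(2a_*)$. Here $\E_\zeta[1-\alpha]\le p$, so the idealized rate in \eqref{eq:source} can be arbitrarily smaller than the true one.
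\end{example}

\begin{example}[$\gamma_\DA$ cannot be omitted]\label{ex:hidden}
Let $\T=\{0,1\}$, $\pi^S=(1-p,p)$, $\pi^F=(p,1-p)$ and $q(\cdot|\theta)=\pi^S$, with $p$ small. Then $\gamma_S=1$ and $\eps=1-2p$. A rejection requires a visit to state $1$, so $\E[1-\av]\le N_Fp$.
\end{example}

In the remaining constructions, $q$ is the random walk on a graph with weighted edges, and $\pi^S(x)$ is proportional to the total weight of the edges at $x$. Every candidate then passes the first stage.

\begin{example}[$\gamma_S$ cannot be omitted]\label{ex:ladder}
Take the vertices $0,\dots,\ell+1$ with $\ell\ge1$. Give the edge $\{i,i+1\}$ weight $2^{-i}$, add a loop of weight $1$ at $\ell+1$, and let $w(i)\propto M^i$. In the limit $M\to\infty$, a candidate is accepted exactly when it does not decrease $w$. The DA transition matrix tends to a triangular matrix with diagonal $(0,\frac23,\dots,\frac23,1)$, so $\gamma_\DA\to\frac13$. Also $\eps\to1-\pi^S(\ell+1)>\frac12$. In the limit, each of the vertices $1,\dots,\ell$ causes at most two rejections on average, and at $\ell+1$ a rejection has probability at most $2^{-\ell}$. Thus $\lim_M\E[1-\av]\le2\ell/N_F+2^{-\ell}$, which can be arbitrarily small.
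\end{example}

\subsection{Comparison with Conductance}

Define the conductance
\[
\kappa_S=\inf_{0<\pi^S(A)<1}\frac{\nu_S(A\times A^c)}{\pi^S(A)\,\pi^S(A^c)},
\]
and define $\kappa_\DA$ in the same way from $\nu_\DA$ and $\pi^F$. If the chain $\hat P$ in the proof of Theorem \ref{thm:upper} is ergodic, then as $N_F\to\infty$ the rejection rate converges to
\[
\frac{\iint(w-w')_+\,d\nu_S}{\E_Fa}\ge\int_0^\infty\nu_S\big(\{w>t\}\times\{w\le t\}\big)\,dt\ge\kappa_S\iint(w-w')_+\,d\pi^Sd\pi^S\ge\kappa_S\,\eps .
\]
For finite runs, \eqref{eq:main} and Cheeger's inequality $\gamma\ge\kappa^2/8$ \cite{ls} give only $\E[1-\av]\ge\min(\kappa_S,\kappa_\DA)^2\eps/192$. The exponent two cannot be lowered, so the stationary bound does not extend to finite runs.

\begin{proposition}\label{prop:conductance}
There is a constant $C$ such that, for all large $n$, there are a finite problem and a run length $N_F$ with
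\[
\kappa_S,\ \kappa_\DA\ge\frac1{3n},\qquad\eps\ge\frac12,\qquad\E[1-\av]\le\frac{C\log^2n}{n^2}.
\]
\end{proposition}

\begin{proof}
Let $\ell=\lceil5\log_2n\rceil$, $v=n^{-3}$ and $N_F=\lfloor(n-1)^2/(4\log n)\rfloor$. Consider the cycle $0,1,\dots,\ell,x_1,\dots,x_n$. The edge that follows $i$ has weight $2^{-i}$. The edge that follows $x_j$ has weight $v$, and this includes $\{x_n,0\}$. Put $X=\{x_1,\dots,x_n\}$. Let $w$ be proportional to $M^i$ at $i$ and to $M^{\ell+1}$ on $X$. For fixed $n$ we estimate the limits as $M\to\infty$, and then take $M$ large.

The vertices of $X$ have total weight at most $2nv$, and all vertices together have weight at least $2$. Hence $\pi^S(X)\le n^{-2}$. Since $\pi^F(X)\to1$, we get $\eps\ge\frac12$.

To bound $\kappa_S$, we may assume by symmetry that $0\notin A$. If $i$ is the smallest element of $A\setminus X$, then the edge $\{i-1,i\}$ leaves $A$, and its weight is at least one third of the weight of $A\setminus X$. If $x_j$ is the last element of $A\cap X$, then the edge that follows $x_j$ leaves $A$, and its weight is at least $1/(2n)$ times the weight of $A\cap X$. Thus $\kappa_S\ge1/(2n)$.

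To bound $\kappa_\DA$, suppose first that both $A$ and $A^c$ meet $X$. Then the cut contains an edge $\{x_j,x_{j+1}\}$, and $\lim_M\nu_\DA(A\times A^c)\ge1/(2n)$. Otherwise we may assume that $A\subseteq\{0,\dots,\ell\}$. The largest element of $A$ carries a fraction of $\pi^F(A)$ that tends to one, and from it the DA chain leaves $A$ with probability at least $\frac13$. Thus $\liminf_M\kappa_\DA\ge1/(2n)$.

Finally, consider the limiting run. Except with probability at most $n^{-2}+v$, it starts outside $X$ and does not move from $0$ to $x_n$. It then climbs to $x_1$ with at most $2\ell$ expected rejections, as in Example \ref{ex:ladder}. From then until it reaches $x_n$, a rejection requires a proposal from $x_1$ to $\ell$. This has probability at most $2^{-\ell}/v\le n^{-2}$ per step. Apart from these rejections, the chain is a simple random walk reflected at $x_1$. By Hoeffding's maximal inequality, it reaches $x_n$ within $N_F$ steps with probability at most $2e^{-(n-1)^2/(2N_F)}\le2n^{-2}$. Altogether,
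\[
\lim_{M\to\infty}\E[1-\av]\le\frac{2\ell}{N_F}+\frac5{n^2}=O\Big(\frac{\log^2n}{n^2}\Big).\qedhere
\]
\end{proof}

\section{Discussion and Conclusion}\label{sec:6}

We have shown that the rejection rate of a finite delayed acceptance run measures the total variation error of a surrogate posterior from both sides. This extends the theorem of \cite{source} to the algorithm as it is run, and it supplies the converse that a diagnostic requires.

The results also indicate how $\av$ should be read. A small rejection rate is informative when it is small compared with $\gamma_S$, and an error of size $\eps$ can go unnoticed for order $1/(\gamma_S\eps)$ fine evaluations. This cost can be shifted to the surrogate, because the proofs of Theorem \ref{thm:upper} and Theorem \ref{thm:lower}(i)--(ii) use only that $k$ is a sub-Markov kernel with $\nu_S$ symmetric. If the first stage is a surrogate subchain \cite{liu,mlda} of odd length at least $1/\gamma_S$, then $a\equiv1$ and the new gap is at least $1-e^{-1}$. Part (i) then reads $\rho\le7r$, in any dimension.

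Some limitations remain. The diagnostic does not estimate the spectral gaps. While $\gamma_S$ and $\tau$ depend only on the surrogate and the proposal, a bound on $\eps$ needs some information about the reference posterior, such as $W$, $\gamma_\DA$ or $\gamma_F$. Example \ref{ex:hidden} shows that this cannot be avoided. We have not optimized the numerical constants, and we do not claim that the exponent or the dimension dependence in Proposition \ref{prop:rw} is optimal.

\end{document}
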